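\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)},leftmargin=*,align=left}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\oR}{\overline{\mathbb R}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\begin{center}
{\large\bf Nearly Convex Optimal Value Functions via Jensen's Inequality}
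\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Huy, Nam, and Yen proved that a parametric optimization problem with nearly convex data has a nearly convex optimal value function, provided that a relative interior condition holds. We give a short proof that starts from the definitions and quotes no other result. After a translation, near convexity is Jensen's inequality for weights whose sum is less than one, and this inequality passes to an infimum just as it does for convex functions. The objective need not be proper. The same inequality and one application of the Hahn--Banach theorem give their formulas for the subdifferential and the Fenchel conjugate of the optimal value function.}

\section{Introduction}

A set is nearly convex when it has a dense convex subset. Such sets arose in the work of Minty~\cite{Minty} and Rockafellar~\cite{Rvirtual} on monotone operators. Their calculus was developed in \cite{BMW,BKW,MMW}, and nearly convex functions and set-valued mappings were studied in \cite{BGW,BKW,LM,NTY}. Some of these papers use the term \emph{almost convex}.

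Huy, Nam, and Yen \cite[Theorem~5.2]{HNY} showed that the optimal value function $\mu(x)=\inf\{f(x,y)\mid y\in F(x)\}$ is nearly convex if $f$ is proper and nearly convex, $F$ is nearly convex, and $\ri(\dom f)$ meets $\ri(\gph F)$. They also computed its subdifferential and its conjugate \cite[Theorems~5.3 and~6.3]{HNY}. Their proof of near convexity has four ingredients:
\begin{enumerate}
\item the rule for intersections of nearly convex sets and their relative interiors \cite{BKW,MMW};
\item the corresponding rule for linear images \cite{BKW,MMW};
\item a formula for the relative interior of a nearly convex epigraph, deduced in \cite{NTY} from a theorem on graphs of set-valued mappings;
\item a comparison of the closures of the epigraph and the strict epigraph.
\end{enumerate}
Long, Mordukhovich, Nam, and White \cite[Theorem~4.4]{LMNW} follow the same plan of intersecting, projecting, and comparing closures in locally convex spaces, for sets with nonempty interior. The theorem of \cite{HNY} is applied to sensitivity analysis in \cite{THHH,TJQA}.

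In this paper, we prove the theorem without any of (a)--(d). The obstacle in the geometric approach is that closures do not commute with intersections, so relative interiors have to be tracked through each operation. We instead replace the definition of near convexity, once and at the start, by the inequality
\[
\ph\Big(\sum_i t_iz_i\Big)\le\sum_i t_i\ph(z_i)\qquad\text{for }t_i>0,\quad\sum_i t_i<1,
\]
which involves no topology. What remains is the usual one-line proof that partial minimization preserves convexity. No relative interior is computed and no separation theorem is used.

The closest antecedents of this criterion are the comparison of a nearly convex set with its convex hull in \cite[Lemma~2.9]{BMW} and the two-point convexity inequality, with one point in the relative interior of the domain, in \cite[(3.18)]{NTY}. The latter is derived there from (c) and applied to functions of one variable. Our contribution is to prove the many-point inequality directly and to use it as a \emph{sufficient} condition for near convexity. Apart from the removal of a properness assumption, the three theorems below are those of~\cite{HNY}.

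Section~2 contains the definitions and one classical lemma. Section~3 proves the criterion, and Section~4 deduces the main theorem. Section~5, which the main theorem does not need, treats subgradients and conjugates.

We write $\overline D$, $\aff D$, and $\spn D$ for the closure, affine hull, and linear span of $D\subset\R^k$. We set $\oR=[-\infty,\infty]$ and $\inf\emptyset=\infty$. All sums are finite and nonempty.

\section{Preliminaries on Nearly Convex Sets and Functions}

This section fixes the terminology and proves the one fact about convex sets that we need.

A set $\Omega\subset\R^k$ is \emph{nearly convex} if $C\subset\Omega\subset\overline C$ for some convex set $C$. The \emph{relative interior} $\ri\Omega$ of any set $\Omega$ is its interior in $\aff\Omega$. For $\ph\colon\R^k\to\oR$ and $F\colon\R^n\tto\R^p$, put
\begin{gather*}
\dom\ph=\{z\mid\ph(z)<\infty\},\qquad
\epi\ph=\{(z,\lambda)\in\R^k\times\R\mid\ph(z)\le\lambda\},\\
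\gph F=\{(x,y)\mid y\in F(x)\}.
\end{gather*}
We call $\ph$ (resp., $F$) \emph{nearly convex} if $\epi\ph$ (resp., $\gph F$) is nearly convex. A function is \emph{proper} if its domain is nonempty and it never takes the value $-\infty$.

The following lemma is a weak form of the line segment principle \cite[Theorems~6.1 and~6.2]{R}. We include the standard proof.

\begin{Lemma}\label{segment}
Every nonempty convex set $C\subset\R^k$ contains a point $c$ with the following property: any convex combination of $c$ and points of $\overline C$ that gives positive weight to $c$ belongs to $C$.
\end{Lemma}
{\bf Proof.} Let $c$ be the barycenter of a simplex of largest dimension in $C$. This simplex has affine hull $\aff C$, so all points of $\aff C$ near $c$ belong to $C$. Since $\overline C$ is convex, the combination in question has the form $tc+(1-t)b$ with $0<t\le1$ and $b\in\overline C\subset\aff C$. If $b'\in C$ is close enough to $b$, then $c'=c+\frac{1-t}{t}(b-b')$ belongs to $C$, and so does $tc'+(1-t)b'=tc+(1-t)b$. \h

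\section{Jensen's Inequality under Near Convexity}

In this section, we express near convexity as an inequality. Call $t_1,\dots,t_m$ \emph{deficient weights} if $t_i>0$ for all $i$ and $\sum_it_i<1$. We say that $\ph\colon\R^k\to\oR$ satisfies \eqref{J} if
\begin{equation}\label{J}\tag{J}
\ph\Big(\sum_it_iz_i\Big)\le\sum_it_i\ph(z_i)
\quad\text{for all $z_i\in\dom\ph$ and all deficient weights $t_i$.}
\end{equation}
No term on the right is $+\infty$, so the sum makes sense even if $\ph$ is improper.

\begin{Proposition}\label{criterion}
Let $\ph\colon\R^k\to\oR$ and $\Omega\subset\R^k$.
\begin{enumerate}
\item If $\ph$ satisfies \eqref{J}, then $\ph$ is nearly convex.
\item If $\ph$ is nearly convex and $0\in\ri(\dom\ph)$, then $\ph-\kappa$ satisfies \eqref{J} for some $\kappa\in\R$.
\item If $\Omega$ is nearly convex and $0\in\ri\Omega$, then $\sum_it_iz_i\in\Omega$ for all $z_i\in\Omega$ and all deficient weights $t_i$.
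\end{enumerate}
\end{Proposition}
{\bf Proof.} (a) The sums $\sum_it_ie_i$ with $e_i\in\epi\ph$ and deficient weights $t_i$ form a convex set $K$. By \eqref{J}, we have $K\subset\epi\ph$. Each $e\in\epi\ph$ is the limit of $te\in K$ as $t\uparrow1$, so $\epi\ph\subset\overline K$.

(b) Choose a convex set $C$ with $C\subset\epi\ph\subset\overline C$, and let $c=(a,\alpha)$ be given by Lemma~\ref{segment}. Since $a\in\dom\ph$ and $0\in\ri(\dom\ph)$, the epigraph contains a point $b=(-\varepsilon a,\beta)$ with $\varepsilon>0$. Then $(\varepsilon c+b)/(1+\varepsilon)=(0,\kappa)$ for some $\kappa\in\R$. For $(z_i,\lambda_i)\in\epi\ph$ and deficient weights $t_i$, the point
\[
\sum_it_i(z_i,\lambda_i)+\Big(1-\sum_it_i\Big)(0,\kappa)
\]
is a convex combination of $c$, $b$, and the $(z_i,\lambda_i)$ that gives positive weight to $c$. It therefore lies in $C\subset\epi\ph$, which means that
\[
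\ph\Big(\sum_it_iz_i\Big)-\kappa\le\sum_it_i(\lambda_i-\kappa).
\]
Now let $\lambda_i\downarrow\ph(z_i)$.

(c) Apply (b) to the function equal to $0$ on $\Omega$ and to $\infty$ elsewhere. It is nearly convex: if $C\subset\Omega\subset\overline C$ with $C$ convex, then its epigraph lies between $C\times[0,\infty)$ and the closure of that set. \h

The prolongation of a segment through a relative interior point in (b) is a standard device; see \cite[Theorem~6.4 and the proof of Theorem~6.6]{R}.

\section{Near Convexity of Optimal Value Functions}

We can now prove the main theorem. The \emph{optimal value function} associated with $f\colon\R^n\times\R^p\to\oR$ and $F\colon\R^n\tto\R^p$ is
\begin{equation}\label{mu}
\mu(x)=\inf\{f(x,y)\mid y\in F(x)\},\qquad x\in\R^n.
\end{equation}

\begin{Theorem}\label{main}{\rm\bf(\cite[Theorem~5.2]{HNY} for proper $f$)}
Let $f$ and $F$ be nearly convex, and assume that
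\begin{equation}\label{QC}
\ri(\dom f)\cap\ri(\gph F)\neq\emptyset.
\end{equation}
Then $\mu$ is nearly convex.
\end{Theorem}
{\bf Proof.} Translating the variables $(x,y)$ and subtracting a constant from $f$ only translate $\epi\mu$. We may thus assume that the origin belongs to the set in \eqref{QC} and, by Proposition~\ref{criterion}(b), that $f$ satisfies \eqref{J}.

Take $x_i\in\dom\mu$, deficient weights $t_i$, and any $y_i\in F(x_i)$ with $f(x_i,y_i)<\infty$. Proposition~\ref{criterion}(c) gives $\sum_it_i(x_i,y_i)\in\gph F$, so
\[
\mu\Big(\sum_it_ix_i\Big)\le f\Big(\sum_it_i(x_i,y_i)\Big)\le\sum_it_if(x_i,y_i).
\]
Taking the infimum over each $y_i$ shows that $\mu$ satisfies \eqref{J}. By Proposition~\ref{criterion}(a), it is nearly convex. \h

\begin{Remark}{\rm The infimum in \eqref{mu} need not be attained, and both $f$ and $\mu$ may take the value $-\infty$. The proof covers these cases as written.}
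\end{Remark}

\section{Subgradients and Fenchel Conjugates under Near Convexity}

This section recovers the two formulas that accompany Theorem~\ref{main} in \cite{HNY}. They are obtained there from two further intersection rules, one for normal cones and one for support functions. We read both from a single lemma.

The statement of the lemma is a form of Fenchel duality, which Bo\c{t}, Grad, and Wanka \cite{BGW} established for this class of functions. We prove it from \eqref{J} by means of an auxiliary sublinear function, a technique associated with the Mazur--Orlicz theorem; see Simons~\cite{Simons}. The only result we quote is the basic Hahn--Banach theorem: \emph{if $L$ is a subspace of $\R^k$ and $q\colon L\to\R$ is subadditive and positively homogeneous, then there is $a\in L$ with $\la a,d\ra\le q(d)$ for all $d\in L$.}

\begin{Lemma}\label{sandwich}
Let $f\colon\R^k\to\oR$ be proper and nearly convex, and let $\Omega\subset\R^k$ be nearly convex with $\ri(\dom f)\cap\ri\Omega\neq\emptyset$. If $\ell\colon\R^k\to\R$ is affine and $\ell\le f$ on $\Omega$, then there is $a\in\R^k$ such that
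\begin{equation}\label{mult}
\la a,z'-z\ra\le f(z')-\ell(z)\quad\text{for all $z'\in\dom f$ and $z\in\Omega$.}
\end{equation}
\end{Lemma}
{\bf Proof.} After translating the variable and subtracting the same constant from $f$ and $\ell$, we may assume that $0\in\ri(\dom f)\cap\ri\Omega$ and that $f$ satisfies \eqref{J}. On the subspace $L=\spn(\dom f)+\spn\Omega$, define
\[
q(d)=\inf\Big\{\sum_it_i\big[f(z_i')-\ell(z_i)\big]\;\Big|\;d=\sum_it_i(z_i'-z_i)\Big\},
\]
where $z_i'\in\dom f$, $z_i\in\Omega$, and the $t_i$ are arbitrary positive numbers. Each of $\dom f$ and $\Omega$ is a neighborhood of $0$ in its span, so every $d\in L$ has such a representation and $q(d)<\infty$. Adding and scaling representations shows that $q$ is subadditive and positively homogeneous.

We claim that $q(0)\ge0$. Given a representation of $0$, scale it so that $\sum_it_i=1$, and put $z=\sum_it_iz_i=\sum_it_iz_i'$. For $0<\tau<1$, the weights $\tau t_i$ are deficient. Hence $\tau z\in\Omega$ by Proposition~\ref{criterion}(c), and
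\[
\ell(\tau z)\le f(\tau z)\le\tau\sum_it_if(z_i').
\]
Letting $\tau\uparrow1$ gives $\sum_it_i\ell(z_i)=\ell(z)\le\sum_it_if(z_i')$, which proves the claim.

Now $0\le q(0)\le q(d)+q(-d)$ shows that $q$ is real-valued. The Hahn--Banach theorem gives $a$ with $\la a,\cdot\ra\le q$ on $L$, and \eqref{mult} follows since $q(z'-z)\le f(z')-\ell(z)$. \h

If $\ph(\bar z)$ is finite, the \emph{subdifferential} $\partial\ph(\bar z)$ consists of the vectors $a$ such that $\la a,z-\bar z\ra\le\ph(z)-\ph(\bar z)$ for all $z$. The \emph{coderivative} of $F$ at $(\bar x,\bar y)\in\gph F$ is given by
\[
D^*F(\bar x,\bar y)(v)=\big\{u\in\R^n\;\big|\;\la u,x-\bar x\ra\le\la v,y-\bar y\ra\text{ for all }(x,y)\in\gph F\big\}.
\]

\begin{Theorem}{\rm\bf(\cite[Theorem~5.3]{HNY})}
In the setting of Theorem~\ref{main}, let $f$ be proper. If $\bar y\in F(\bar x)$ and $f(\bar x,\bar y)=\mu(\bar x)\in\R$, then
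\[
\partial\mu(\bar x)=\bigcup_{(u,v)\in\partial f(\bar x,\bar y)}\big[u+D^*F(\bar x,\bar y)(v)\big].
\]
\end{Theorem}
{\bf Proof.} Fix $w\in\R^n$, and put $\bar z=(\bar x,\bar y)$ and $\ell(x,y)=f(\bar z)+\la w,x-\bar x\ra$. By \eqref{mu}, we have $w\in\partial\mu(\bar x)$ if and only if $\ell\le f$ on $\gph F$.

Suppose this holds, and take $a=(u,v)$ from Lemma~\ref{sandwich} with $\Omega=\gph F$. Setting $z=\bar z$ in \eqref{mult} gives $(u,v)\in\partial f(\bar z)$. Setting $z'=\bar z$ gives $w-u\in D^*F(\bar z)(v)$. Conversely, if these two inclusions hold for some $(u,v)$, then adding their defining inequalities gives $\ell\le f$ on $\gph F$. \h

The \emph{Fenchel conjugate} of a function $\ph$ is $\ph^*(a)=\sup_z[\la a,z\ra-\ph(z)]$. As in \cite{HNY}, the conjugate of $F$ is $F^*(a)=\sup\{\la a,z\ra\mid z\in\gph F\}$. The \emph{infimal convolution} of $g$ and $h$ is $(g\,\square\,h)(b)=\inf_a[g(a)+h(b-a)]$.

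\begin{Theorem}{\rm\bf(\cite[Theorem~6.3]{HNY})}
In the setting of Theorem~\ref{main}, let $f$ be proper. Then for every $w\in\R^n$,
\[
\mu^*(w)=(f^*\,\square\,F^*)(w,0)=\inf_{(u,v)\in\R^n\times\R^p}\big[f^*(u,v)+F^*(w-u,-v)\big],
\]
and the infimum is attained whenever $\mu^*(w)\in\R$.
\end{Theorem}
{\bf Proof.} By \eqref{QC}, none of $\mu^*$, $f^*$, $F^*$ takes the value $-\infty$. For every $(u,v)$, the definitions give
\begin{equation}\label{weak}
\mu^*(w)=\sup_{(x,y)\in\gph F}\big[\la w,x\ra-f(x,y)\big]\le f^*(u,v)+F^*(w-u,-v).
\end{equation}
This settles the case $\mu^*(w)=\infty$. Otherwise, the affine function $\ell(x,y)=\la w,x\ra-\mu^*(w)$ satisfies $\ell\le f$ on $\gph F$. For the vector $a=(u,v)$ of Lemma~\ref{sandwich}, inequality \eqref{mult} reads
\[
\big[\la a,z'\ra-f(z')\big]+\la(w,0)-a,z\ra\le\mu^*(w),\qquad z'\in\dom f,\ z\in\gph F.
\]
Taking suprema over $z'$ and $z$ shows that this $(u,v)$ gives equality in \eqref{weak}. \h

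\end{document}
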